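# PIC Matrices: Linear-Time Evaluation to Word Precision and Tight Multiplicative Bounds for Exact Evaluation

Claude

*Autonomous unpublished manuscript*

A PIC matrix is a link matrix whose entries depend only on the number of true parents. Greiff, Croft and Turtle evaluate one with $n$ parents in $O(n^2)$ operations. Product trees are faster, but cannot go below $n\log n$. We show that every PIC matrix, weighted or not, can be evaluated on a word RAM in deterministic $O(n)$ time with relative error $n^{-c}$, for any fixed $c$. The algorithm finds the entire distribution of the number of true parents to this accuracy, tails included. It assumes floating-point inputs of $O(\log n)$ bits, with nonzero probabilities and weights at least $2^{-n^{1-\kappa}}$ for a fixed $\kappa>0$. We also determine the multiplicative complexity of exact evaluation for each individual unweighted matrix. Unless its coefficients form an arithmetic progression, the complexity is $\Theta(n\log(r+1))$, where $r$ is their Hankel rank. A family of such matrices can be evaluated exactly in $O(n)$ arithmetic operations if and only if its rank is bounded.

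Categories and Subject Descriptors: F.2.1 [**Analysis of Algorithms and Problem Complexity**]: computations on polynomials; H.3.3 [**Information Storage and Retrieval**]: query formulation

General Terms: Algorithms; Theory

Additional Key Words and Phrases: Hankel matrices, inference networks, link matrices, lower bounds, piecewise linear functions, Poisson binomial distribution.

## 1. INTRODUCTION

In the inference network model of retrieval [Tur90], a query operator is a table of conditional probabilities with one entry for each truth assignment to its $n$ parents. Such a table is in general too large to use. Greiff, Croft and Turtle [GCT99] singled out the PIC matrices, whose entries depend only on how many parents are true. Their PIC-EVAL algorithm evaluates any of these in $O(n^2)$ operations. They reached $O(n)$ operations when all but a bounded number of the coefficients lie on one linear piece.

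In this paper we ask when linear time is possible. The answer depends on whether the result must be exact.

If a relative error of $n^{-c}$ is allowed, then linear time is possible for every PIC matrix (Theorem 4.2.1). The inputs must be floating-point numbers of $O(\log n)$ bits, and nonzero probabilities and weights must be at least $2^{-n^{1-\kappa}}$. Both conditions hold for binary fractions that fit in a constant number of words. The running time is optimal. Because the coefficients are arbitrary, any of the $n+1$ possible counts of true parents may dominate the answer. The algorithm therefore computes all of their probabilities, in constant amortized time each. We know of no earlier linear-time algorithm with this guarantee.

If the result must be exact, the cost is governed by the Hankel rank $r$ of the coefficients. Apart from the matrices that compute affine functions, every unweighted PIC matrix needs $\Theta(n\log(r+1))$ nonscalar multiplications and divisions (Theorem 5.3.2). A bound of this kind was known for a single elementary symmetric function [BS83]. The new point is that no choice of coefficients escapes it.

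We do not lower the worst-case *total* number of operations for exact evaluation. For rank proportional to $n$, our exact algorithm costs as much as a product tree.

We first fix notation and review the methods now in use. We then present the linear-time algorithm, followed by the exact bounds and their consequences for piecewise linear operators. The longer proofs are in the appendices.

## 2. INFERENCE NETWORK

### 2.1 PIC Matrices

A query node $Q$ has $n$ independent parents, true with probabilities $p_1,\dots,p_n$. A weighted PIC matrix has coefficients $\alpha_0,\dots,\alpha_n\in[0,1]$ and weights $w_1,\dots,w_n\in[0,1]$. When the true parents form the set $I$, the node is true with probability $\alpha_{|I|}\prod_{i\in I}w_i$. Hence $pr(Q\text{ is true})$ equals

$$F=\sum_{k=0}^n\alpha_k\pi_k,\qquad\text{where}\qquad \sum_{k=0}^n\pi_kz^k=\prod_{i=1}^n(1-p_i+w_ip_iz). \tag{1}$$

The matrix is *unweighted* if all $w_i=1$. In that case $\pi_k$ is the probability that exactly $k$ parents are true.

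### 2.2 Models of Computation

For approximate evaluation we use a word RAM with words of $\Theta(\log n)$ bits and the usual arithmetic and shift instructions. A *float* is a binary floating-point number whose mantissa and exponent have $O(\log n)$ bits. An arithmetic operation on floats takes constant time, with relative error below any prescribed fixed power of $1/n$. A table of size $O(\sqrt n)$ handles normalization. Exponentials and logarithms to this precision take time polynomial in $\log n$ [Bre76].

For exact evaluation we use straight-line programs over $\mathbb R$ with operations $+,-,\times,/$. The inputs are the $p_i$, and the constants may depend on the matrix in any way. We write $L(F)$ for the least number of multiplications and divisions when additions and multiplications by constants are free. This is the *nonscalar complexity*.

Lower bounds on $L(F)$ also apply to finite computation trees with comparisons. Such a tree follows a single path on some open set of inputs, and that path computes $F$ as a rational function.

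## 3. PRODUCT TREES

Let $M(d)$ bound the cost of multiplying polynomials of degree $d$. As usual, we assume that $M(d)/d$ is nondecreasing and that $M(2d)=O(M(d))$. Multiplying the factors of (1) along a balanced tree takes $O(M(n)\log n)$ operations, which is $O(n\log^2n)$ with the FFT. This method has been used in reliability theory [Bel95] and in graphical models [TSZ12].

Recent Fourier algorithms save a power of $\log n$ in $M(n)$ [Ope26; YL26]. No progress of that kind can make the tree linear, since computing all the $\pi_k$ exactly takes $\Omega(n\log n)$ nonscalar operations [Str73]. Baur and Strassen [BS83] proved the bound $\Omega(n\log\min(k,n-k))$ for the $k$th elementary symmetric function alone.

In floating point, the FFT loses the relative accuracy of small coefficients. Peres, Lee and Keich [PLK20] restore it for one chosen tail probability, in $O(n\log^2n)$ time. They use exponential tilting, the device behind saddlepoint approximation [Dan54].

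Our linear-time algorithm also uses tilting, and it borrows two more ideas. One is to summarize a cluster of nearby parameters by a few moments [GR87; DP15]. The other is that a sum of independent indicators has few significant Fourier coefficients [DKS16]. What we add is a sweep through $o(n)$ tilts, each of which yields a polynomial of constant degree. Together these polynomials describe the whole distribution.

## 4. THE PIC-SWEEP ALGORITHM

### 4.1 Tilted Distributions

A factor of (1) with a zero coefficient only scales or shifts the product, so we set such factors aside. Let $m\le n$ factors remain, and put $x_i=w_ip_i/(1-p_i)$. It suffices to find the coefficients $e_k$ of $\prod_{i\le m}(1+x_iz)$. The end coefficients $e_0$ and $e_m$ are immediate.

For real $t$, let $S$ be a sum of independent indicators with means $x_ie^t/(1+x_ie^t)$, and write $pr_t$ for its law. Put

$$\psi(t)=\sum_{i=1}^m\log(1+x_ie^t).$$

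Then $S$ has mean $\mu(t)=\psi'(t)$ and variance $\sigma(t)^2=\psi''(t)$, and

$$e_k=pr_t(S=k)\,\exp(\psi(t)-kt). \tag{2}$$

When $k$ is close to $\mu(t)$, the probability in (2) is at least $1/(2n+2)$. A small absolute error in it therefore gives a small relative error in $e_k$. On a window somewhat shorter than $\sigma(t)$, this probability is very nearly a polynomial in $k$ of constant degree.

### 4.2 The Algorithm

Figure 1 shows the algorithm. The number $\varepsilon$ is a small power of $1/n$, fixed in Appendix 1.

```
inputs:
  • x_1, ..., x_m, with |ln x_i| ≤ R
output:
  • approximations to e_1, ..., e_(m−1)

PIC-SWEEP:
    build the bucket table of Lemma 1.2
    t ← −⌈R + ln n⌉;  k ← 1
    while k < m
        find μ* within 1/n of μ(t)
        find a power of two s with 1+σ(t) ≤ s ≤ 8(1+σ(t))
        if k ≤ μ* + εs
            k0 ← k;  build the polynomial q of Lemma 1.3
            E ← exp(ψ(t) − k0·t);  B ← exp(−t)
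            while k < m and k ≤ μ* + εs
                output E·q((k−k0)/s);  E ← E·B;  k ← k+1
        t ← t + ε/(4s)
```

Fig. 1. PIC-SWEEP algorithm

The $x_i$ are read once, to build the table. The inner loop spends constant time on each output. All other work takes $o(n)$ time.

**THEOREM 4.2.1.** *Fix $c>0$ and $0<\kappa<1$. Suppose that the $\alpha_k$, $p_i$ and $w_i$ are floats, and that every nonzero $p_i$ and $w_i$ is at least $2^{-n^{1-\kappa}}$. Then $\pi_0,\dots,\pi_n$ and $F$ can all be computed with relative error at most $n^{-c}$ in deterministic $O(n)$ time on a word RAM.*

The implied constant depends on $c$, on $\kappa$ and on the number of words in an input float. The proof is in Appendix 1. The bound is optimal, because for the AND matrix a change in any one $p_i$ can halve the answer.

## 5. EXACT EVALUATION

Until Section 5.5 the matrices are unweighted. We assume that $n\ge2$ and that the coefficients are not all zero.

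### 5.1 The Rank of a PIC Matrix

*Definition 5.1.1.* The *rank* $r$ of a PIC matrix is the rank of the Hankel matrix $(\alpha_{i+j})$, where $0\le i\le\lfloor n/2\rfloor$ and $0\le j\le\lceil n/2\rceil$.

Thus $1\le r\le n/2+1$. Let $V_d$ be the space of real forms of degree $d$ in $y$ and $z$. Define a linear functional on $V_n$ by $\Lambda(y^{n-k}z^k)=\alpha_k$, so that

$$F=\Lambda\Big(\prod_i\big((1-p_i)y+p_iz\big)\Big).$$

We use a classical fact going back to Sylvester [IK99, Section 1.3]. For $0\le d\le n$, the pairing $(a,b)\mapsto\Lambda(ab)$ on $V_d\times V_{n-d}$ has rank $\min(d+1,\,n-d+1,\,r)$.

It follows that some nonzero $g\in V_r$ satisfies $\Lambda(gV_{n-r})=0$, and that no nonzero form of lower degree has the corresponding property. In other words, $r$ is the least order of a nontrivial linear recurrence satisfied by the coefficients.

Choose a real $\beta$ with $g(\beta,1)\neq0$, and substitute $y=1+\beta Z$ and $z=Z$. Forms of degree $d$ become polynomials of degree at most $d$, and after scaling $g$ is monic of degree $r$. The value of $\Lambda$ now depends only on the remainder modulo $g$. So there is a functional $\lambda$ on $\mathbb R[Z]/(g)$ with

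$$F=\lambda\Big(\prod_i\ell_i\Big),\qquad \ell_i=(1-p_i)(1+\beta Z)+p_iZ. \tag{3}$$

This functional is *nondegenerate*: if $\lambda(ab)=0$ for all $b$, then $a\equiv0$. Otherwise the remainder of $a$ would be a nonzero element of $V_{r-1}$ that annihilates $V_{n-r+1}$.

### 5.2 The PIC-MOD Algorithm

Equation (3) gives the algorithm of Figure 2. Its ingredients are standard. Computing modulo a recurrence polynomial is Fiduccia's method [Fid85], and Nisan's theorem [Nis91] already gives a branching program of width $r$ for $F$.

```
inputs:
  • β, g and λ, found once from the matrix by linear algebra
  • probabilities p_1, ..., p_n
output:
  • the exact value of F

PIC-MOD:
    A ← 1
    for each block of r parents (the last may be shorter)
        P ← product of the ℓ_i in the block, by a balanced tree
        A ← A·P mod g
    return λ(A)
```

Fig. 2. PIC-MOD algorithm

**LEMMA 5.2.1.** *$F$ can be computed with $O\big((n/r)M(r)\log(r+1)\big)$ operations in all. Also, $L(F)\le n\lceil\log_2r\rceil+3n$.*

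PROOF. There are $\lceil n/r\rceil$ blocks, and each costs $O(M(r)\log(r+1))$ operations.

For the nonscalar count, multiply polynomials of degrees $d_1$ and $d_2$ by evaluation and interpolation, with $d_1+d_2+1$ multiplications. The tree for a block of size $b$ then costs at most $b\lceil\log_2r\rceil+b$. Each block after the first costs a further $r+b$ to absorb. Reduction modulo $g$ and application of $\lambda$ are linear maps, and are free. □

### 5.3 A Matching Lower Bound

If the coefficients form an arithmetic progression, then $F$ is an affine function of $\sum p_i$ and $L(F)=0$. The next lemma, proved in Appendix 2, covers every other matrix.

**LEMMA 5.3.1.** *(a) If the coefficients do not form an arithmetic progression, then $L(F)\ge n/2$.*

*(b) If $r\ge5$, then*
$$L(F)\ \ge\ \tfrac13(n-r)\log_2\frac{r-2}{e}-2n.$$

Part (a) gives a bound of order $n\log(r+1)$ when $r$ is below any given constant. Since $n-r\ge n/2-1$, part (b) gives it when $r$ is large. Together with Lemma 5.2.1, this proves the following.

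**THEOREM 5.3.2.** *Every unweighted PIC matrix of rank $r$ whose coefficients do not form an arithmetic progression satisfies*
$$L(F)=\Theta\big(n\log(r+1)\big),$$
*with absolute implied constants. A family of unweighted PIC matrices can be evaluated exactly with $O(n)$ arithmetic operations if and only if its rank is bounded.*

The second statement needs no exception, because arithmetic progressions have rank at most 2.

### 5.4 Piecewise Linear Functions

Let $\ell$ be the largest number of consecutive coefficients in arithmetic progression, and let $d=n+1-\ell$ count the others. Appendix 3 proves the following estimate.

**LEMMA 5.4.1.** *If $d\ge1$, then $\min(\ell-1,\lceil d/2\rceil)\le r\le d+2$.*

Suppose the coefficients consist of at most $b$ linear pieces, for a fixed $b$. Then $\ell-1\ge\ell/2\ge d/(2b)$, so $r=\Theta(d)$ and

$$L(F)=\Theta(n\log(d+1)).$$

For a bounded number of pieces, the sufficient condition for linear time in [GCT99] is therefore also necessary. In particular, the ramp $\alpha_k=\min(1,2k/n)$ needs $\Theta(n\log n)$ nonscalar operations. This is the AND operator that did best overall in the experiments of [GCT99]. Contrary to what a footnote there suggests, it has no exact linear-time arithmetic algorithm. Theorem 4.2.1 still applies to it.

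With unboundedly many pieces the condition is not necessary. A staircase with steps of fixed width $b$ has rank at most $b+1$.

### 5.5 Weighted Parents

Weights replace $p_iZ$ by $w_ip_iZ$ in (3), and leave $g$ and $\lambda$ unchanged. Lemma 5.2.1 thus holds for all weights. Appendix 2 proves Lemma 5.3.1(b) for all positive weights. So $L(F)=\Theta(n\log r)$ for positively weighted matrices whose rank exceeds an absolute constant.

## 6. CONCLUSIONS

### 6.1 Efficiency

Under the input conditions of Theorem 4.2.1, every PIC matrix can be evaluated to word precision in time proportional to the size of the input. Exact evaluation of an unweighted matrix is that cheap only for bounded rank. These results are asymptotic. The constants in PIC-SWEEP are large, and we make no claim about queries of ordinary length.

### 6.2 Future Work

*Total cost of exact evaluation.* The upper and lower bounds on the total number of operations differ by a factor of order $M(r)/r$.

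*Extreme exponents.* We do not know whether Theorem 4.2.1 holds without the lower limit on the nonzero probabilities and weights.

## APPENDIX

## 1. CORRECTNESS OF THE PIC-SWEEP ALGORITHM

We assume that $n$ is large. Bounded $n$ is handled by multiplying out (1) in floating point.

*Notation 1.1.* Put

$$\eta=\kappa/10,\qquad C=\lceil c\rceil+6,\qquad K=\lceil2(C+2)/\eta\rceil,\qquad D=\lceil\ln^2n\rceil,\qquad J=16D^2.$$

Let $\varepsilon$ be the power of two in $(n^{-\eta}/2,\,n^{-\eta}]$. The symbol $\tilde O$ hides powers of $\log n$.

A nonzero $1-p_i$ is at least $n^{-O(1)}$. The hypotheses therefore give $|\ln x_i|\le R$ with $R=O(n^{1-\kappa})$. Put $T=\lceil R+\ln n\rceil$.

If $p$ is the mean of a tilted indicator, the derivative of $p(1-p)$ in $t$ is $p(1-p)(1-2p)$. Hence $|\psi'''|\le\psi''\le n/4$, and

$$e^{-|t'-t|}\sigma(t)^2\le\sigma(t')^2\le e^{|t'-t|}\sigma(t)^2. \tag{4}$$

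Round each $x_i$, with relative error $O(n^{-C})$, to the form $\xi_i(1+\delta_i)$. Here $\xi_i$ keeps the exponent and the first $\log_2(1/\varepsilon)$ mantissa bits after the leading one, and $\delta_i\in[0,\varepsilon]$ is a fraction with $O(\log n)$ bits. Each $e_k$ is a sum of products of at most $n$ positive numbers, so it changes by a relative amount $O(n^{1-C})$. From now on $x_i$ denotes the rounded value.

For nonreal arguments, $\psi$ is understood modulo $2\pi\mathrm i$.

**LEMMA 1.2.** *In $O(n)$ time one can build a table with the following property. For $|t|\le T+1$ and $|\theta|\le\pi-\pi/(2J+1)$, the value $\psi(t+\mathrm i\theta)$ can be found with absolute error $O(n^{-C-1})$ in time $\tilde O(n^\eta)$.*

PROOF. Put the indices with the same value $\xi$ of $\xi_i$ in one bucket. There are $O(R/\varepsilon)=O(n^{1-\kappa+\eta})$ possible buckets, which we hold in an array in increasing order. For each bucket accumulate $\Sigma_l=\sum\delta_i^{\,l}$ for $0\le l<K$. These sums have $O(\log n)$ bits, so they are found exactly in $O(n)$ total time.

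The sum of $\ln x_i$ over a bucket is

$$\Sigma_0\ln\xi+\sum_{1\le l<K}\frac{(-1)^{l-1}}{l}\Sigma_l+O(\Sigma_0n^{-C-2}).$$

In $o(n)$ further time, tabulate the suffix sums of these quantities and of the counts $\Sigma_0$.

Given $t$ and $\theta$, put $\zeta=\xi e^{t+\mathrm i\theta}$ and divide the buckets into three ranges. The boundaries need only be located within a factor of 2.

—If $|\zeta|<n^{-C-2}$, each index contributes $O(n^{-C-2})$ to $\psi$, and we ignore it.

—If $|\zeta|>n^{C+2}$, each index contributes $\ln x_i+t+\mathrm i\theta+O(n^{-C-2})$. The total comes from the suffix sums.

—The remaining $O(\varepsilon^{-1}\log n)$ buckets are treated one at a time, as follows.

Write

$$1+x_ie^{t+\mathrm i\theta}=(1+\zeta)(1+\delta_i\omega),\qquad\omega=\frac{\zeta}{1+\zeta}.$$

The restriction on $\theta$ gives

$$|1+\zeta|\ge\max(1,|\zeta|)\sin\frac{\pi}{2J+1}\ge\frac{\max(1,|\zeta|)}{J+1}.$$

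Thus $|\delta_i\omega|\le\varepsilon(J+1)\le n^{-\eta/2}$. By the choice of $K$, the bucket contributes

$$\Sigma_0\log(1+\zeta)+\sum_{1\le l<K}\frac{(-1)^{l-1}}{l}\Sigma_l\,\omega^l+O(\Sigma_0n^{-C-2}).$$

The numbers $|\zeta|$, $1/|1+\zeta|$ and $\Sigma_l$ are polynomially bounded. So $O(\log n)$ bits of working precision give this expression to within $n^{-C-2}$, in time $\tilde O(1)$. The errors add up to $O(n^{-C-1})$. □

The table also supplies the numbers $\mu^*$ and $s$ of Figure 1. Take first and second difference quotients of $\psi$, with a step between $n^{-2}/2$ and $n^{-2}$. Since $|\psi''|,|\psi'''|\le n/4$ and $C\ge6$, they give $\mu(t)$ and $\sigma(t)^2$ to within $1/n$. Let $s$ be the least power of two that is at least $2+\sqrt{\max(v,0)}$, where $v$ is the estimate of $\sigma(t)^2$. Then

$$1+\sigma(t)\le s\le8(1+\sigma(t)). \tag{5}$$

In the next two lemmas, $|t|\le T$ is fixed, $s$ satisfies (5), and we write $\mu$ and $\sigma$ for their values at $t$.

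**LEMMA 1.3.** *Let $k_0$ be an integer in $[\mu,\mu+2\varepsilon s]$. In time $\tilde O(n^\eta)$ one can find a real polynomial $q$ of degree less than $K$, with coefficients of $O(\log n)$ bits, such that*
$$pr_t(S=k)=q\big((k-k_0)/s\big)+O(n^{-C})$$
*for every integer $k\in[k_0,\mu+2\varepsilon s]$.*

PROOF. The characteristic function of $S$ is $\phi(\theta)=\exp(\psi(t+\mathrm i\theta)-\psi(t))$. Put $N=2Ds+1$ and $\theta_j=2\pi j/N$. Then

$$pr_t(S\equiv k\bmod N)=\frac1N\sum_{|j|\le Ds}\phi(\theta_j)e^{-\mathrm ik\theta_j}. \tag{6}$$

*Removing the congruence.* If $S\equiv k$ but $S\ne k$, then $|S-\mu|\ge Ds$. Apply $e^u\le1+u+u^2$, valid for $|u|\le1$, to each centered indicator. This gives

$$\mathbb E\,e^{\pm(S-\mu)/s}\le e^{\sigma^2/s^2}\le e.$$

So the left side of (6) differs from $pr_t(S=k)$ by at most $2e^{1-D}$.

*Removing high frequencies.* From $|1-p+pe^{\mathrm i\theta}|^2=1-4p(1-p)\sin^2(\theta/2)$ we get

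$$|\phi(\theta)|\le\exp(-2\sigma^2\theta^2/\pi^2)\qquad\text{for }|\theta|\le\pi.$$

Terms with $|j|>J$ occur only when $s>16D$. In that case (5) gives $\sigma\ge s/16$. These terms have $|\theta_j|\ge32\pi D/(3s)$, so their total contribution is at most $\exp(-8D^2/9)$. We discard them. This error and the previous one are smaller than any fixed power of $1/n$.

*Expanding in $k$.* The retained terms have $|\theta_j|\le16\pi D/s$. Therefore

$$|(k-k_0)\theta_j|\le32\pi D\varepsilon\le n^{-\eta/2}.$$

Replacing $e^{-\mathrm i(k-k_0)\theta_j}$ by its first $K$ Taylor terms changes the sum by at most $n^{-C-2}$. We may thus take

$$q(u)=\operatorname{Re}\sum_{l<K}\frac{u^l}{l!}\cdot\frac1N\sum_{|j|\le\min(J,Ds)}\phi(\theta_j)\,e^{-\mathrm ik_0\theta_j}(-\mathrm is\theta_j)^l.$$

*Computing the coefficients.* For a retained $j$ we have $N\ge2|j|+1$ and $|j|\le J$, so $|\theta_j|\le\pi-\pi/(2J+1)$. Lemma 1.2 applies, and gives each of the $\tilde O(1)$ values $\phi(\theta_j)$ to within $O(n^{-C-1})$. Since $|s\theta_j|=\tilde O(1)$, the coefficients of $q$ are $\tilde O(1)$ and are obtained to within $O(n^{-C})$. Finally, the argument $(k-k_0)/s$ lies in $[0,1]$, so these errors change the value of $q$ by $O(n^{-C})$. □

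**LEMMA 1.4.** *Every integer $k\in[\mu,\mu+2\varepsilon s]$ satisfies $pr_t(S=k)\ge1/(2n+2)$.*

PROOF. By (5), $k-\mu\le16\varepsilon(1+\sigma)$. If $\sigma\le1/2$, then

$$pr_t(S\ne k)\le\mathbb E(S-k)^2\le\tfrac14+(24\varepsilon)^2\le\tfrac12.$$

Now suppose $\sigma>1/2$, so that $k-\mu\le48\varepsilon\sigma$. Put $\tau=96\varepsilon/\sigma\le1/2$. By (4), the variance is at least $\sigma^2/2$ on $[t,t+\tau]$, so $\mu(t+\tau)\ge k$. Hence $\mu(t')=k$ for some $t'\in[t,t+\tau]$.

If a sum of independent indicators has an integer mean, that mean is a mode [Dar64]. Thus $pr_{t'}(S=k)\ge1/(n+1)$. By (2) and the convexity of $\psi$,

$$\frac{pr_t(S=k)}{pr_{t'}(S=k)}=e^{\psi(t')-\psi(t)-k(t'-t)}\ge e^{-(k-\mu)(t'-t)}\ge e^{-48\cdot96\,\varepsilon^2}\ge\frac12.\qquad\square$$

PROOF OF THEOREM 4.2.1. *Every coefficient is output.* We claim that $k\ge\mu(t)$ at the start of each pass through the outer loop. This holds initially, because $\mu(-T)\le m/n\le1$.

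Let $h=\varepsilon/(4s)$. By (4) and (5),

$$\mu(t+h)\le\mu(t)+2h\sigma(t)^2\le\mu(t)+\varepsilon s/2\le\mu^*+\varepsilon s.$$

A pass therefore ends with $k=m$ or with $k>\mu(t+h)$, which proves the claim. For $t\ge T$ we have $\mu(t)\ge m-1$. So the algorithm stops no later than the pass in which $t+h$ reaches $T$.

*Accuracy.* Each $k$ output during a pass satisfies $\mu(t)\le k_0\le k\le\mu(t)+2\varepsilon s$. By Lemmas 1.3 and 1.4, the value of $q$ gives $pr_t(S=k)$ with relative error $O(n^{1-C})$. Rounding in Horner's rule is within this bound.

The initial values of $E$ and $B$ are computed with relative error $O(n^{-C})$. After at most $n$ multiplications, $E$ has relative error $O(n^{1-C})$. Its exponent is $O(n^2)$, so it is a float. By (2), every output has relative error $O(n^{1-C})$.

Restoring the factors set aside in Section 4.1, and the scale factors $1-p_i$, gives the $\pi_k$ with the same order of error. Those $\pi_k$ that vanish are returned as exact zeros. The sum in (1) has nonnegative terms, so it too has relative error $O(n^{1-C})$. This is at most $n^{-c}$.

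*Time.* By (4) and (5), the integral of $1+\sigma$ over $[t,t+h]$ is at least $hs/16=\varepsilon/64$. Since $\int\sigma^2\,dt=m$, the Cauchy–Schwarz inequality gives

$$\int_{-T}^{T+1}(1+\sigma)\,dt\le(2T+1)+\sqrt{(2T+1)n}=O(n^{1-\kappa/2}).$$

There are thus $O(n^{1-\kappa/2+\eta})$ passes. Each step $h$ is a power of two of size at least $n^{-O(1)}$, so $t$ is held exactly.

Apart from its inner loop, a pass costs $\tilde O(n^\eta)$. These costs total $\tilde O(n^{1-3\kappa/10})=o(n)$. The table and the inner loop each cost $O(n)$ in all. □

## 2. PROOF OF LEMMA 5.3.1

We use three published results [BCS97, Chapters 7 and 8]. Let $G$ be a complex polynomial, and let $\Gamma$ be the graph of its gradient.

—The gradient can be computed with at most $3L(G)$ nonscalar operations [BS83].

—Computing a polynomial map takes at least $\log_2$ of the degree of its graph [Str73].

—By Bézout's inequality, an affine subspace meets $\Gamma$ in at most $\deg\Gamma$ isolated points.

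Consequently, if some affine subspace meets $\Gamma$ in at least $\Delta$ isolated points, then

$$3L(G)\ge\log_2\Delta. \tag{7}$$

*Notation 2.1.* In the next two lemmas, $g\in\mathbb C[Z]$ is any monic polynomial of degree $\rho\ge1$, and $\lambda$ is any nondegenerate functional on $A=\mathbb C[Z]/(g)$. We put $P=\prod_i(Z-x_i)$ and $G(x)=\lambda(P)$.

**LEMMA 2.2.** *There is a unit $h\in A$, independent of $x$, such that*
$$g(x_i)\,\partial_iG(x)=N(x_i)\qquad\text{for all }i,$$
*where $N$ is the remainder of $hP$ modulo $g$.*

PROOF. For $a\in A$ define a polynomial of degree less than $\rho$ by

$$N_a(X)=\lambda\Big(a\cdot\frac{g(Z)-g(X)}{Z-X}\Big).$$

Writing $Z-b=(Z-X)+(X-b)$ gives

$$N_{(Z-b)a}(X)=(X-b)N_a(X)-\lambda(a)g(X). \tag{8}$$

With $b=0$, this shows that $N_a\equiv ha\pmod g$, where $h=N_1$.

The coefficients of the powers of $X$ in $(g(Z)-g(X))/(Z-X)$ are monic polynomials in $Z$ of degrees $0,\dots,\rho-1$. They form a basis of $A$. By nondegeneracy, $a\mapsto N_a$ is injective, so $h$ is a unit.

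Finally, take $a=P/(Z-x_i)$ and $b=X=x_i$ in (8), and use $\partial_iG=-\lambda(a)$. □

**LEMMA 2.3.** *Suppose there are $k\ge2$ blocks of $\rho$ variables each. There are constants $c_1,\dots,c_k$ such that the system*
$$\partial_iG=c_j\qquad(1\le j\le k,\ i\text{ in block }j)$$
*has at least $(\rho!)^k$ isolated solutions.*

PROOF. The ring $A$ is a product of rings of the form $\mathbb C[\tau]/(\tau^b)$. Each of its units therefore has a finite, nonzero number of $(k-1)$th roots. Choose $N$ of degree less than $\rho$ with

$$hN^{k-1}\equiv1\pmod g. \tag{9}$$

Then $N$ is coprime to $g$. The polynomial $g+uN$ has a repeated root only when $-u$ is a critical value of the nonconstant function $g/N$. This excludes finitely many $u$. Since $k\ge2$, we can choose $u_1,\dots,u_k$ with product 1 such that every $P_j=g+u_jN$ has $\rho$ distinct roots. None of these is a root of $g$. Put $c_j=-1/u_j$.

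Assign the roots of $P_j$ to block $j$, in any order. Then

$$hP=h\prod_jP_j\equiv hN^k\equiv N\pmod g.$$

By Lemma 2.2, $\partial_iG=N(x_i)/g(x_i)=c_j$ for each $i$ in block $j$. This gives $(\rho!)^k$ solutions.

Let $x'$ be a solution near one of these. Its coordinates are distinct within each block and are not roots of $g$. Let $N'$ be the remainder of $h\prod_i(Z-x'_i)$, which is a unit of $A$. By Lemma 2.2, the coordinates in block $j$ are roots of the monic polynomial $g+u_jN'$. They are therefore all of its $\rho$ roots.

It follows that $N'\equiv hN'^k$, so $N'$ satisfies (9). There are finitely many such $N'$, and hence finitely many such $x'$. The solutions are therefore isolated. □

PROOF OF LEMMA 5.3.1(b). We allow arbitrary positive weights. Put

$$d_i=1+(\beta-w_i)x_i,\qquad p_i=(1+\beta x_i)/d_i.$$

Since $w_i\ne0$, this is an invertible change of variables. It gives

$$(1-p_i)(1+\beta Z)+w_ip_iZ=\frac{w_i}{d_i}(Z-x_i).$$

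So $G(x)=\lambda(\prod_i(Z-x_i))$, with the $g$ and $\lambda$ of Section 5.1, satisfies $L(G)\le L(F)+2n$. We pass to $\mathbb C$, where $\lambda$ remains nondegenerate.

Let $\rho=\min(r,n-r)$ and $k=\lfloor(n-r+\rho)/\rho\rfloor$. Then

$$\rho\ge r-2\ge3,\qquad k\ge2,\qquad k\rho>n-r.$$

Factor $g=g_0g_1$ into monic polynomials with $\deg g_1=\rho$. Fix $r-\rho$ variables at the roots of $g_0$, counted with multiplicity, and leave $k\rho$ variables free. Fix any others at a number that is not a root of $g$, and let $U$ be the product of their factors $Z-x_i$.

As a function of the free variables, $G$ has the form in Notation 2.1, with modulus $g_1$ and functional $\lambda_1(a)=\lambda(g_0Ua)$. This functional is nondegenerate. Indeed, if $\lambda_1(ab)=0$ for all $b$, then $g$ divides $g_0Ua$, and so $g_1$ divides $a$.

The equations that fix variables and the equations of Lemma 2.3 are affine conditions on the gradient graph of $G$. They cut out at least $(\rho!)^k$ isolated points. By (7),

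$$3(L(F)+2n)\ge k\log_2\rho!\ge k\rho\log_2\frac\rho e\ge(n-r)\log_2\frac{r-2}e.\qquad\square$$

PROOF OF LEMMA 5.3.1(a). Each operand of a nonscalar operation is an affine form in the inputs plus a linear combination of earlier results. So $F$ is an affine function plus a rational function of at most $2L(F)$ linear forms. Its Hessian therefore has rank at most $2L(F)$ at a generic point.

At $p_1=\dots=p_n=p$, the Hessian has zero diagonal, and every other entry equals

$$\sum_{j=0}^{n-2}(\alpha_{j+2}-2\alpha_{j+1}+\alpha_j)\binom{n-2}{j}p^j(1-p)^{n-2-j}.$$

By hypothesis some second difference is nonzero, so this polynomial is nonzero for some $p$. The Hessian is nonsingular there, and hence also at a generic point. Thus $n\le2L(F)$. □

## 3. PROOF OF LEMMA 5.4.1

PROOF. Let the longest progression be $\alpha_a,\dots,\alpha_{a+\ell-1}$, and put $b=d-a$. Write $\gamma_j=\alpha_{j+2}-2\alpha_{j+1}+\alpha_j$, so that

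$$\gamma_j=\Lambda\big((z-y)^2z^jy^{n-2-j}\big).$$

If $\ell\ge3$, the form $(z-y)^2z^ay^b$ has degree $d+2$ and annihilates $V_{\ell-3}$. Hence $r\le d+2$. If $\ell=2$, this bound is trivial.

Reversing the coefficients preserves the rank, so we may assume that $b\ge\lceil d/2\rceil$. Put $f=a+\ell-2$. Then $\gamma_j=0$ for $a\le j<f$, and $\gamma_f\ne0$ by maximality.

Let $s=\min(\ell-1,b)$. The $s\times s$ matrix $(\gamma_{f-s+1+i+j})_{0\le i,j<s}$ has zeros above its antidiagonal and $\gamma_f$ on it, so it is nonsingular. It is the matrix of the pairing $\Lambda$ between the forms

$$(z-y)^2z^{f-s+1+i}y^{b-1-i}\qquad\text{and}\qquad z^jy^{s-1-j}.$$

These have degrees $n-s+1$ and $s-1$. By the fact quoted in Section 5.1, the pairing has rank at most $r$. Thus $r\ge s$. □
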